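# Tight Bounds on Zeroth-Order Hessian Estimation for High-Dimensional Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many function values a node needs to estimate its local Hessian within a spectral factor $K$, the accuracy assumed in the analysis of the zeroth-order proximal algorithm ZoPro. For a quadratic form in $d$ variables with eigenvalues in $[1,\kappa]$, the factor $K=\kappa$ is free, and $n=d(d+1)/2$ values determine the Hessian. We show that, for $1<K\le\kappa$ and $d\ge C\sqrt\kappa\,(1-1/K)^{-3}$, the best adaptive randomized estimator needs $n-\Theta(\Delta n)$ exact values in the worst case, where $\Delta=\frac{(K-1)^2/K}{(\kappa-1)^2/\kappa}$. The lower bound holds for arbitrary linear measurements, and a randomly stopped elimination algorithm attains it. We also show that, when $\kappa=o(d^2)$, no estimator with $o(d^2)$ values guarantees a factor below $(1-o(1))\kappa$.

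## I. INTRODUCTION

In zeroth-order consensus optimization, the nodes of a network minimize the sum of their local objectives using function values only. Wang, Ou and Lu [1] proposed ZoPro for this problem, inserting gradient and Hessian estimates into the second-order method SoPro [2]. Their analysis assumes that every node has an estimate with

$$\theta\widetilde H_i\preceq\nabla^2f_i(x_i)\preceq(2-\theta)\widetilde H_i\tag{1}$$

for some $\theta\in(0,1]$. Their motivation is that an estimate can be much cheaper than the full Hessian. How far this approach can be improved therefore depends on the cost of (1).

Condition (1) comes from Ye *et al.* [3], who meet it with a power method when the Hessian has few large eigenvalues. Nyström preconditioners [4] exploit the same structure. Strong convexity and smoothness, which are all that [1] assumes of the objectives, do not provide it.

Existing lower bounds concern related tasks. General bounds for Monte Carlo approximation [5], [6] treat additive error, and restrict (1) only when $\theta$ is close to $1$. Kacham and Woodruff [7] treat low-rank recovery from noisy measurements. Braverman *et al.* [8] use Wishart matrices to bound the number of matrix-vector products needed for regression. Closest to our work, Dorn *et al.* [9] prove that minimizing a quadratic takes $\Omega(d\min\{d,\sqrt\kappa\})$ exact values, where $\kappa$ is the condition number. They condition a Wishart matrix on an affine slice, a device that we also use. For $\kappa\ll d^2$, however, minimization is far cheaper than a full Hessian, so its complexity leaves the cost of (1) open.

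In this paper, we determine that cost in high dimension, including the leading constant and the order of the saving over a full Hessian. Put $K=(2-\theta)/\theta$. For $2\le K\le\kappa$ and $d\ge C\sqrt\kappa$, the fraction of the $d(d+1)/2$ values that can be omitted is $\Theta(K/\kappa)$. In sufficiently high dimension, we also obtain the fraction for $K$ near $1$. To our knowledge, neither the lower bound nor a matching estimator was known. The lower bound dilates the set of Hessians on which an estimator succeeds. The estimator eliminates directions until the remaining Schur complement is well conditioned, and then omits some of its entries.

Section II formulates the problem and Section III develops the estimator. Section IV states the bounds, Section V applies them to ZoPro, and Section VI concludes. Section VII contains the proofs.

**Notations and definitions:** $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and dimension $n=d(d+1)/2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. Finally, $g(x)=(x-1)^2/x$.

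## II. PROBLEM FORMULATION

We normalize the strong convexity parameter to $1$ and consider a node with objective

$$f(x)=\tfrac12x^THx,\qquad H\in\mathcal H_\kappa=\{H\in\mathbb S^d: I\preceq H\preceq\kappa I\}.$$

With $A=\theta\widetilde H$, condition (1) becomes

$$A\preceq H\preceq KA.\tag{2}$$

The choice $A=I$ gives $K=\kappa$, or $\theta=\theta_0:=2/(\kappa+1)$. We assume $1<K\le\kappa$ throughout and define

$$\gamma=\frac{1-1/K}{1-1/\kappa}\in(0,1],\qquad \Delta=\frac{g(K)}{g(\kappa)}=\frac{\gamma^2K}{\kappa}.$$

A *$(q,K,p)$-estimator* makes at most $q$ exact measurements $\langle X_j,H\rangle$ and returns $A$ satisfying (2) with probability at least $p>0$, for every $H\in\mathcal H_\kappa$. Its measurements and output are Borel functions of a random seed and the earlier answers. Computation is free. The estimator is *zeroth-order* if every measurement is a value of $f$.

Let $Q(d,\kappa,K)$ be the least $q$ for which a zeroth-order $(q,K,2/3)$-estimator exists. Interpolation gives $Q\le n$. Our lower bounds apply to each node even with unlimited communication: once the other objectives are fixed, the whole network is one estimator of $H$.

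Randomization is necessary for any saving when $K<\kappa$. A deterministic estimator with $q<n$, run on $H_0=\frac{\kappa+1}2I$, cannot distinguish $H_0\pm X$ for some $X$ of norm $(\kappa-1)/2$. These two matrices force $K\ge\kappa$.

## III. ALGORITHM DEVELOPMENT

We first construct an estimator that reads entries $w^THz$ in adaptively chosen orthonormal bases. We then replace each entry by one function value.

### A. Elimination

The estimator maintains a subspace $\mathcal U$ such that $Hv$ is known for all $v\in\mathcal U^\perp$. To *eliminate* $v\notin\mathcal U^\perp$, let $w$ be its normalized projection onto $\mathcal U$. Read $w^THz$ for all $z$ in an orthonormal basis of $\mathcal U$ starting with $w$, and replace $\mathcal U$ by $\mathcal U\cap w^\perp$. Eliminating a vector of $\mathcal U^\perp$ does nothing. When $\dim\mathcal U=k$, exactly $n-k(k+1)/2$ entries have been read.

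Let $B$ be the compression of $H^{-1}$ to $\mathcal U$. Let $S=B^{-1}$ be the Schur complement, extended by zero on $\mathcal U^\perp$. If the columns of $V$ form a basis of $\mathcal U^\perp$, then

$$H-S=HV(V^THV)^{-1}V^TH\succeq0.\tag{3}$$

The right side is known, so only $S$ remains to be estimated.

### B. Randomly Stopped Elimination

A random $s$-dimensional compression of $B$ is well conditioned when $\operatorname{tr}B\gg s\|B\|$. Otherwise, a few directions dominate $B$, and a Krylov sketch can remove them. Related sketches of Schur complements appear in [10].

Testing which case holds itself eliminates directions, and may destroy the property being tested. We therefore give the algorithm a small probability of stopping *before* each test.

For an accuracy $\varepsilon$ and small absolute constants $\eta,c_1,c_2,c_3$, set

$$b=\lfloor c_1d/\sqrt\kappa\rfloor,\qquad s=\lfloor c_2b\rfloor,\qquad t=\lfloor c_3\varepsilon^2s\rfloor.$$

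For each level $i\ge0$ with $4^i\le\kappa$, set

$$b_i=(i+1)b,\qquad \ell_i=\lceil2^{-i}\sqrt\kappa\rceil,\qquad \pi_i=\frac1{400(i+1)^2}.$$

Chebyshev iteration provides a polynomial $\phi_i$ of degree less than $\ell_i$ with $|1-x\phi_i(x)|\le2e^{-2}<1/2$ on $[4^i,\kappa]$.

**Algorithm 1: Randomly Stopped Elimination**

1. Set $\mathcal U=\mathbb R^d$ and $i=0$.
2. While $4^i\le\kappa$ and $\dim\mathcal U-\ell_ib_i\ge d/2$:
   - With probability $\pi_i$, go to Step 3.
   - Draw $G$ with $b_i$ independent standard Gaussian columns in $\mathcal U$. Keeping the current $S$ fixed, eliminate the columns of $G,SG,\dots,S^{\ell_i-1}G$ in order. Each product is available from (3).
   - For that same $S$, let $P=4^i\phi_i(S)$. If $\|PG\|_F\le\eta b_i$, increase $i$ by one.
3. Draw a uniformly random orthonormal basis of $\mathcal U$ and eliminate all but its last $s$ vectors. Let $T$ represent the resulting Schur complement in those vectors.
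4. Read $T$, diagonal first, omitting the off-diagonal entries of $\lfloor s/t\rfloor$ disjoint diagonal blocks of size $t$. Set the omitted entries to zero to obtain $\widehat T$.
5. Return the known matrix (3) plus $\widehat T$, embedded in $\mathcal U$.

### C. Zeroth-Order Implementation

Up to scaling, Algorithm 1 measures $ww^T$ and $(wz^T+zw^T)/\sqrt2$ for orthonormal $w,z$. We approximate these measurements by

$$2f(w)\qquad\text{and}\qquad\sqrt2\,\frac{f(w+hz)-f(w)}h.\tag{4}$$

Each costs one new value, since the diagonal entry is read first. Each has error at most $h\kappa$.

We add independent $\mathcal N(0,\xi^2)$ noise to (4), where $\xi=\varepsilon/(30\sqrt n)$ and $h=\xi/(100n\kappa)$. We feed twice these numbers to Algorithm 1 with parameters $(4\kappa,\varepsilon/3)$, and halve its output to obtain $\widehat H$. If an inverse in (3) does not exist, we stop and return $I$.

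## IV. COMPLEXITY ANALYSIS

We begin with the guarantee of this estimator.

**Proposition 1.** *Let $0<\varepsilon\le1/4$ and $d\ge C\sqrt\kappa\,\varepsilon^{-3}$. The estimator of Section III-C uses at most $n-c\varepsilon^2n/\kappa$ function values. For every $H\in\mathcal H_\kappa$, it satisfies $(1-\varepsilon)H\preceq\widehat H\preceq(1+\varepsilon)H$ with probability at least $0.9$.*

*Proof:* See Appendix A.

The following lower bounds hold in every dimension.

**Theorem 1.** *Every $(q,K,p)$-estimator satisfies*

$$(n-q)\ln\frac K{K-1}\le\frac{4n}{\kappa-1}+\ln\frac2p\tag{5}$$

*and*

$$n-q\le C\Big(\Delta n+K\ln\frac2p\Big).\tag{6}$$

*Proof:* See Appendix B.

Bound (5) has explicit constants. For $d=\kappa=1000$, $\theta=1/2$ and $p=2/3$, it shows that at most $4945$ of the $500500$ values can be omitted. Bound (6) also has the right order when $K$ or $\kappa$ is near $1$, which leads to our main result.

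**Theorem 2.** *If $1<K\le\kappa$ and $d\ge C\sqrt\kappa\,(1-1/K)^{-3}$, then*

$$c\,\Delta n\le n-Q(d,\kappa,K)\le C\,\Delta n.$$

*Proof:* See Appendix C.

In the notation of (1), the fraction that can be omitted has order $(1-\theta)^2/(\theta\kappa)$ when $\kappa\ge2$. Theorem 2 does not exclude a cheap improvement by a small constant factor. The next result does, provided $\kappa\ll d^2$.

**Theorem 3.** *Every $(q,K,p)$-estimator with $1\le q\le n/2$ satisfies*

$$\frac\theta{\theta_0}\le\frac\kappa K\le1+\frac{32q+2\kappa\ln(2/p)}n.$$

*Proof:* See Appendix D.

Thus, for fixed $p$ and $q+\kappa=o(d^2)$, a multiple of the identity is asymptotically optimal in the worst case. A gradient of $f$ consists of $d$ linear measurements, so the same conclusion holds for $o(d)$ exact gradients.

## V. CONSEQUENCES FOR ZOPRO

### A. Accuracy of the Gaussian Estimator

With batch size $J$ and any smoothing parameter, the estimator of [1] applied to $f$ is

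$$\widetilde H=\frac1{2J}\sum_{j=1}^J(u_j^THu_j)u_ju_j^T,\qquad u_j\sim\mathcal N(0,I).$$

Its bias, noted in [3], keeps it well below the free accuracy $\theta_0$. Take $d\ge2$ and $H=\operatorname{diag}(1,\kappa,\dots,\kappa)$. If $J<d$, then $\widetilde H$ is singular and (1) fails.

Otherwise, $\widetilde H_{11}$ is at least $\kappa/2$ times the average of the variables $u_{j1}^2\sum_{l\ge2}u_{jl}^2$. These have mean $d-1$ and second moment $3(d^2-1)\le9(d-1)^2$. By Chebyshev's inequality, with probability at least $1-36/d$, condition (1) forces

$$\theta\le\frac4{(d-1)\kappa}.$$

The worst-case $\theta$ of ZoPro can therefore be improved by a factor of order $d$ at no cost. When $\kappa=o(d^2)$, Theorem 3 shows that any fixed-factor improvement over $\theta_0$ costs $\Omega(d^2)$ values per node.

### B. Number of Iterations

Let every node use the strong convexity and smoothness parameters $1$ and $\kappa$. For $\theta\le1/3$, the condition [1, Eq. (14)] on the proximal matrices implies $D_i\succeq(2/\theta-3)\kappa I\succeq(\kappa/\theta)I$.

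Give all nodes the objective above, exact gradients and the initial point $x^0=(1,0,\dots,0)^T$. Let them share the proximal matrix $D$, the estimates $\widetilde H^k\succeq0$ and the stepsizes $\alpha^k\in(0,1]$. They stay in consensus, and ZoPro reduces to

$$x^{k+1}=x^k-\alpha^k(\widetilde H^k+D)^{-1}Hx^k.$$

Smoothness gives $f(x^k)-f(x^{k+1})\ge\frac\kappa{2\theta}\|x^{k+1}-x^k\|^2$. Summing and applying Cauchy–Schwarz yields $\|x^k-x^0\|^2\le k\theta/\kappa$. Halving the distance to the optimum thus takes at least $\kappa/(4\theta)$ iterations.

If $D$ is tuned to the worst-case $\theta$ of a $(q,K,2/3)$-estimator with $q+\kappa=o(d^2)$, Theorem 3 makes this at least $(1-o(1))\kappa^2/8$.

## VI. CONCLUSION

We have determined, up to absolute constants and in high dimension, how many function values a spectral Hessian estimate can save over exact interpolation. In this regime, a large worst-case gain in conditioning requires almost the whole Hessian. Cheap and accurate estimates must therefore rely on structure beyond strong convexity and smoothness. Our estimator serves to prove tightness: it has large constants and uses exact arithmetic. The optimal saving outside the dimension range of Theorem 2 remains open.

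## VII. APPENDIX

### A. Proof of Proposition 1

Let $X$ be symmetric, let $G$ be Gaussian with $j$ columns, and let $u\ge0$. We use three standard estimates:

$$\sqrt j\|X\|_F\le\|XG\|_F+(1+u)\|X\|,\tag{7}$$

$$\sqrt j\|Xx\|\le\|G^TXx\|+C_0(\|X\|_F+u\|X\|)\quad\text{for all }\|x\|\le1,\tag{8}$$

$$\|G^TXG-(\operatorname{tr}X)I\|\le C(\sqrt j\|X\|_F+j\|X\|).\tag{9}$$

They fail with probabilities at most $e^{-u^2/2}$, $e^{-u^2}$ and $2e^{-j}$, respectively. Estimate (7) follows from Gaussian concentration and the Gaussian Poincaré inequality. Estimate (8), with an absolute constant $C_0$, is [11, Theorem 1.4] for the image of the unit ball under $X$. Estimate (9) is Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^j$.

Fix $\eta=1/(48C_0)$, and then choose $c_1,c_2,c_3$ small. Choose the constant in the dimension hypothesis last, so that $b$, $s$ and $\varepsilon t$ are as large as needed. We first analyze Algorithm 1 with exact entries.

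*The loop.* A *visit* is an evaluation of the loop condition with $4^i\le\kappa$. The expected number of visits at level $i$ is at most $1/\pi_i$. Charge $\ell_ib_i$ for each. The expected total charge is at most

$$800\,b\sqrt\kappa\sum_{i\ge0}(i+1)^32^{-i}\le Cc_1d.$$

The dimension condition can fail only if the total charge exceeds $d/2$. For small $c_1$, this has probability at most $0.01$.

Call a state *valid* if $4^i\|B\|\le1$. The initial state is valid, and validity implies $4^i\le\kappa$ because $B\succeq I/\kappa$. At a valid visit, on $\mathcal U$,

$$\tfrac12\,4^iB\preceq P\preceq\tfrac32\,4^iB,\qquad\|P\|\le\tfrac32.$$

Shrinking $\mathcal U$ cannot increase $\|B\|$, so validity can be lost only when the test passes.

Apply (7) and (8) with $X=P$ and $u=\eta\sqrt{b_i}\ge1$. If the test passes, (7) gives $\|P\|_F\le4u$. Every unit vector $x$ in the new subspace satisfies $G^TPx=0$. Hence (8) gives $\|Px\|\le6C_0\eta=1/8$, and

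$$4^ix^TBx\le2x^TPx\le1/4.$$

The next state is then valid. Consequently, an invalid state ever occurs with probability at most $\sum_i2e^{-\eta^2b_i/2}/\pi_i\le0.01$.

Call a valid visit *thin* if $4^i\operatorname{tr}B\le\eta^2b/5$. At a thin visit,

$$\mathbf E\|PG\|_F^2\le b_i\|P\|\operatorname{tr}P\le\tfrac9{20}\eta^2b_i^2.$$

The test, if performed, passes with probability at least $1/2$. Each level therefore has at most two thin visits in expectation. The random stop occurs at a thin visit with probability at most $2\sum_i\pi_i<0.01$.

With probability at least $0.97$, the loop thus ends at a valid visit that is not thin. In that case,

$$\operatorname{tr}B\ge\eta^2b\|B\|/5,\qquad\dim\mathcal U\ge d/2.\tag{10}$$

*The omitted entries.* The last $s$ vectors in Step 3 have the law of $V=G(G^TG)^{-1/2}$, where $G$ is Gaussian in $\mathcal U$, and $T^{-1}=V^TBV$. Apply (9) to $B$ and $I$. By (10), for small $c_2$, both $G^TBG$ and $G^TG$ have condition number at most $3$, except with probability $4e^{-s}\le0.01$. Then $T$ has condition number at most $9$.

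The law of $T$ is orthogonally invariant. Given its eigenvalues, each diagonal block is therefore a uniformly random $t$-dimensional compression. Represent its frame in the same way, and apply (9) to $I$ and to the traceless part of $T$. Except with probability $4e^{-t}$, the block is within $C\sqrt{t/s}\,\|T\|$ of a multiple of $I$. Its off-diagonal part has at most twice this norm.

Since $s/t\le2/(c_3\varepsilon^2)$ and $\varepsilon t$ is large, the union bound over blocks costs at most $0.01$. For small $c_3$, we obtain $\|\widehat T-T\|\le\varepsilon\lambda_{\min}(T)$. By (3), the output lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$, with overall probability at least $0.95$. Whatever the answers, the number of unread entries is at least

$$\lfloor s/t\rfloor\,t(t-1)/2\ge st/8\ge c\varepsilon^2n/\kappa.$$

*Function values.* Along every run, the normalized measurement matrices are orthonormal in $\mathbb S^d$. Adding independent $\mathcal N(0,\xi^2)$ noise to exact answers therefore has the same law as measuring $H+\xi Z$ exactly, where $Z$ is standard Gaussian in $\mathbb S^d$ and independent of the seed.

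The errors in (4) shift each conditional mean by at most $h\kappa$. Coupling the answers one at a time shows that they change the law of the run by at most $nh\kappa/\xi=0.01$ in total variation.

By Markov's inequality, $\|\xi Z\|_F\le\varepsilon/3$ with probability at least $0.99$. On this event, $2(H+\xi Z)\in\mathcal H_{4\kappa}$, so the preceding analysis applies. The two relative errors $\varepsilon/3$ combine to at most $\varepsilon$, and the total failure probability is at most $0.07$. ∎

### B. Proof of Theorem 1

We may assume $r=n-q\ge1$. For $\beta\ge0$, let $\mathbf P_\beta$ have density $Z_\beta^{-1}e^{-\psi(W)}$ on the positive definite cone, where

$$\psi(W)=\operatorname{tr}W+\beta\operatorname{tr}W^{-1}.$$

For an affine subspace $F$ meeting this cone, let $\mathbf P_{\beta,F}$ be the law whose density is the normalized restriction to $F$.

**Lemma 1.** *Let $\dim F=r$. Suppose a Borel set $\mathcal S\subseteq F$ consists of positive definite matrices, with $W\preceq KW'$ for all $W,W'\in\mathcal S$. Then*

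$$\mathbf P_{0,F}(\mathcal S)\le(1-1/K)^r.\tag{11}$$

*If also $\beta\operatorname{tr}W^{-1}\le\Lambda$ on $\mathcal S$, then*

$$\mathbf P_{\beta,F}(\mathcal S)\le\exp\Big(-\frac r{3K}+\frac{3g(K)\Lambda}{2K}\Big).\tag{12}$$

*Proof:* Assume $\mathcal S$ has positive probability. Let $\mathbf E$ denote expectation conditioned on $\mathcal S$, and let $\overline W=\mathbf EW$. Averaging the hypothesis gives $W/K\preceq\overline W\preceq KW$ on $\mathcal S$.

For $0<\delta<1/(K-1)$, the dilation $W^+=W+\delta(W-\overline W)$ therefore maps $\mathcal S$ to positive definite matrices in $F$. Its Jacobian is $(1+\delta)^r$. The image has probability at most one, so Jensen's inequality gives

$$\mathbf P_{\beta,F}(\mathcal S)\le(1+\delta)^{-r}\exp\mathbf E[\psi(W^+)-\psi(W)].\tag{13}$$

The linear part of $\psi$ contributes zero. For $\beta=0$, letting $\delta\uparrow1/(K-1)$ proves (11).

For (12), take $\delta=1/(2K)$. If $y\in[1/K,K]$ and $y^+=y+\delta(y-1)$, then $y^+\ge(1+\delta)y/2$. Hence

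$$\frac1{y^+}-\frac1y+\delta(y-1)=\delta g(y)\Big(1+\frac{1+\delta}{y^+}\Big)\le\delta g(K)\Big(1+\frac2y\Big).$$

Apply this inequality to $\overline W^{-1/2}W\overline W^{-1/2}$, whose mean is $I$. Taking the inner product with $\overline W^{-1}$ and averaging yields

$$\mathbf E[\operatorname{tr}(W^+)^{-1}-\operatorname{tr}W^{-1}]\le\delta g(K)\big(\operatorname{tr}\overline W^{-1}+2\,\mathbf E\operatorname{tr}W^{-1}\big).$$

By convexity, $\operatorname{tr}\overline W^{-1}\le\mathbf E\operatorname{tr}W^{-1}$. The expectation in (13) is thus at most $3\delta g(K)\Lambda$. Since $\ln(1+\delta)\ge1/(3K)$, (12) follows. ∎

The next lemma is the conditioning principle also used in [9].

**Lemma 2.** *Let $H(W)=\alpha I+\alpha'W$ with $\alpha'>0$, and suppose $H(W)\in\mathcal H_\kappa$ on a Borel set $\mathcal G$. If a $(q,K,p)$-estimator exists, there are an $r$-dimensional affine subspace $F$ and a matrix $A$ such that*

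$$\mathbf P_{\beta,F}\{W\in\mathcal G: A\preceq H(W)\preceq KA\}\ge p\,\mathbf P_\beta(\mathcal G).$$

*Proof:* Fix a seed for which the estimator succeeds on a subset of $\mathcal G$ of probability at least $p\,\mathbf P_\beta(\mathcal G)$. By orthogonalizing and padding, we may assume that it makes exactly $q$ orthonormal measurements of $W$.

After $j$ answers, choosing the next measurement amounts to an orthogonal change of the remaining $n-j$ coordinates that depends only on the first $j$. By Fubini's theorem, each such change preserves Lebesgue measure. Given all the answers, $W$ therefore has law $\mathbf P_{\beta,F}$, where $F$ is the affine subspace consistent with them. The output is constant on $F$, and averaging over the answers proves the claim. ∎

*Proof of (5).* Under $\mathbf P_0$, $W$ has the law of $GG^T/2$ for a $d\times(d+1)$ Gaussian matrix $G$ [12]. We have $\mathbf E\|G\|\le\sqrt d+\sqrt{d+1}$ [13], and the median of a convex function of a Gaussian vector is at most its mean [14]. Thus $\mathbf P_0(\|W\|\le2d+1)\ge1/2$.

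Set $a=(2d+1)/(\kappa-1)$, $H(W)=W/a$ and $\mathcal G=\{aI\preceq W\preceq\kappa aI\}$. Translation by $aI$ gives $\mathbf P_0(\mathcal G)\ge e^{-ad}/2$. Any two matrices in the set of Lemma 2 satisfy $W\preceq KW'$. By (11),

$$\tfrac p2e^{-ad}\le(1-1/K)^r.$$

Since $ad\le4n/(\kappa-1)$, this proves (5).

For (6), we need to locate the spectrum under $\mathbf P_\beta$.

**Lemma 3.** *Let $\nu\in\{1,\dots,d\}$, $a=\nu^2/d$ and $\beta=\nu a$. Then*

$$\mathcal G=\Big\{\tfrac a{100}I\preceq W\preceq10dI,\quad\beta\operatorname{tr}W^{-1}\le6\nu^2\Big\}$$

*has $\mathbf P_\beta$-probability at least $1/2$.*

*Proof:* Write $W=GG^T/2$ under $\mathbf P_0$, and form $W'$ by appending $\nu$ Gaussian columns to $G$. The inverse Wishart mean [12] gives $\mathbf E\operatorname{tr}(W')^{-1}=2d/\nu$. By eigenvalue interlacing,

$$\mathbf E_0\operatorname{tr}(W+aI)^{-1}\le\nu/a+2d/\nu=3d/\nu.$$

Restricting the integral $Z_\beta$ to $W\succ aI$ and applying Jensen's inequality gives

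$$Z_\beta/Z_0\ge e^{-ad-3\beta d/\nu}=e^{-4\nu^2}.$$

Hence $\mathbf P_\beta(\beta\operatorname{tr}W^{-1}>6\nu^2)\le e^{-2\nu^2}<0.14$.

Now list the eigenvalues in random order. Given the others, $\lambda_i$ has density proportional to $R(x)e^{-x-\beta/x}$ on $x>0$, where $R(x)=\prod_{j\ne i}|x-\lambda_j|$.

Let $\overline R_h$ be the average of $R$ over $[h,2h]$. By Jensen's inequality, it is at least the product of the geometric means of the factors over that interval. Each geometric mean is at least $h/(2e)>h/6$, and is at least $\lambda_j-2h$ if $\lambda_j\ge4h$. Comparing factors separately for $\lambda_j<4h$ and $\lambda_j\ge4h$ gives

$$\frac{R(x)}{\overline R_h}\le\begin{cases}\exp\big(13h\sum_{j\ne i}\lambda_j^{-1}\big),&x\le h,\\ (6x/h)^d,&x\ge4h.\end{cases}\tag{14}$$

For the upper edge, take $h=d$. Since $\beta\le d^2$, the weight $e^{-x-\beta/x}$ is at least $e^{-3d}$ on $[d,2d]$. A union bound and (14) give

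$$\mathbf P_\beta(\|W\|>10d)\le d\int_{10}^\infty(6ze^{3-z})^d\,dz\le66e^{-7}<0.07,$$

where we used $d\,y^d\le y$ for $0\le y\le1/2$.

For the lower edge, take $h=a$ and let $\mathcal E_i=\{a\sum_{j\ne i}\lambda_j^{-1}\le6\nu\}$. The weight is at most $e^{-100\nu}$ on $(0,a/100]$ and at least $e^{-3\nu}$ on $[a,2a]$. By (14),

$$\mathbf P_\beta(\mathcal E_i,\ \lambda_i\le a/100)\le e^{-19\nu}\,\mathbf P_\beta(\mathcal E_i,\ a\le\lambda_i\le2a).$$

At most $12\nu+1$ of the events on the right hold simultaneously. Also, $\beta\operatorname{tr}W^{-1}\le6\nu^2$ implies every $\mathcal E_i$. The remaining failure probability is therefore at most $(12\nu+1)e^{-19\nu}<0.01$. ∎

*Proof of (6).* Use Lemma 3 with $\nu=\lceil d/\sqrt\kappa\rceil$, and set $H(W)=I+\frac{\kappa-1}{10d}W$. On $\mathcal G$, we have $H(W)\in\mathcal H_\kappa$ and $W\succeq\frac d{100\kappa}I$. Any two matrices in the set of Lemma 2 therefore satisfy

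$$W-W'\preceq(K-1)\Big(W'+\frac{10d}{\kappa-1}I\Big)\preceq1001\gamma K\,W'.$$

Apply (12) with $K'=1+1001\gamma K$ and $\Lambda=6\nu^2$ to obtain

$$r\le27g(K')\nu^2+3K'\ln(2/p).$$

Here $K\le K'\le1002K$, so $g(K')\le C\gamma^2K$. Together with $\nu^2\le4n/\kappa+2$, this proves (6). ∎

### C. Proof of Theorem 2

Since $\gamma\ge1-1/K$, the dimension hypothesis gives $\Delta n\ge K$. The inequality $n-Q\le C\Delta n$ then follows from (6).

For the other inequality, set

$$v=1-1/\kappa,\qquad H'=H+(Kv-1)I,\qquad\varepsilon=\gamma/6.$$

Then $H'/(Kv)\in\mathcal H_{\kappa'}$ with $\kappa'=1+\kappa/K\le2\kappa/K$. Each value of its quadratic form costs one value of $f$. Proposition 1 applies and estimates $H'$ to relative error $\varepsilon$, while saving at least $c\gamma^2nK/\kappa=c\Delta n$ values.

Call the estimate $\widehat H'$, and put $U=\widehat H'/(1-\varepsilon)-(Kv-1)I$. On success, using $H-I\preceq vH$ and $I\preceq H$,

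$$0\preceq U-H\preceq3\varepsilon H'\preceq3\varepsilon v(1+K)H\preceq(K-1)H.$$

Thus $A=U/K$ satisfies (2). ∎

### D. Proof of Theorem 3

We show that a small improvement can be repeated. Define $K_j$ by

$$1-1/K_j=\gamma^j(1-1/\kappa).$$

We construct a $(jq,K_j,p^j)$-estimator by induction, starting from $A_0=I$. If some $A_j$ is not positive definite, the construction stops.

Suppose $A_j\preceq H\preceq K_jA_j$. Put

$$H_1=A_j^{-1/2}HA_j^{-1/2},\qquad\tau=\frac{K_j-1}{\kappa-1},\qquad H_2=I+\frac{H_1-I}\tau.$$

Then $H_2\in\mathcal H_\kappa$ and $H_1=(1-\tau)I+\tau H_2\succeq(K_j/\kappa)H_2$. Each measurement of $H_2$ costs one measurement of $H$.

Run the given estimator on $H_2$ with a fresh seed to obtain $A$, and let $A'=(1-\tau)I+\tau A$. With probability at least $p$,

$$0\preceq H_1-A'\preceq\tau(1-1/K)H_2\preceq\gamma(1-1/K_j)H_1.$$

Hence $A_{j+1}=A_j^{1/2}A'A_j^{1/2}$ achieves the factor $K_{j+1}$.

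Take $j=\lfloor n/(2q)\rfloor\ge n/(4q)$. Since $\ln\frac{K_j}{K_j-1}\ge j(1-\gamma)$, bound (5) gives

$$\frac n2\,j(1-\gamma)\le\frac{4n}{\kappa-1}+j\ln\frac2p.$$

The theorem follows from $\kappa/K=1+(\kappa-1)(1-\gamma)$ and $\theta/\theta_0=(\kappa+1)/(K+1)\le\kappa/K$. ∎

## REFERENCES

[1] C. Wang, Z. Ou, and J. Lu, "A zeroth-order proximal algorithm for consensus optimization," arXiv:2406.09816, 2024.

[2] X. Wu, Z. Qu, and J. Lu, "A second-order proximal algorithm for consensus optimization," *IEEE Trans. Autom. Control*, 2021.

[3] H. Ye, Z. Huang, C. Fang, C. J. Li, and T. Zhang, "Hessian-aware zeroth-order optimization for black-box adversarial attack," arXiv:1812.11377, 2018.

[4] Z. Frangella, J. A. Tropp, and M. Udell, "Randomized Nyström preconditioning," *SIAM J. Matrix Anal. Appl.*, 2023.

[5] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, 1992.

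[6] R. J. Kunsch, "Bernstein numbers and lower bounds for the Monte Carlo error," in *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2016.

[7] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[8] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," arXiv:1911.02212, 2019.

[9] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[10] H. Al Daas, T. Rees, and J. Scott, "Two-level Nyström–Schur preconditioner for sparse symmetric positive definite matrices," arXiv:2101.12164, 2021.

[11] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897, 2016.

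[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces 9*, Birkhäuser, 1994.
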